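# Symmetry invariance without loss of information in adapting systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fold-change detector ignores the scale of its input, and it can be built so as to ignore nothing else. We ask which other symmetries can be discarded in this lossless way by a finite-dimensional system that has a globally asymptotically stable steady state for each constant input. Inputs are piecewise continuous, with values in a connected manifold, and the read-out may use the current input. For a Lie group with finitely many components, acting smoothly and effectively, such a system exists if and only if the action is proper and the group has no nontrivial compact subgroup. The least number of state variables is then the dimension of the group. Integral feedback attains this number, and a feedforward network also solves the problem. In contrast, every system invariant under a reflection or a half turn can be led to an instant at which that transformation of the stimulus goes unnoticed forever. For planar rotations, exactly $2N$ state variables are needed to avoid loss on step inputs with at most $N$ jumps.

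## 1 Introduction

A sensory system has two tasks. It should disregard features of the stimulus that carry no useful information, such as ambient brightness or the strength of a chemical source, and it should report the rest. *Fold-change detection* (FCD), found in bacterial chemotaxis and in several eukaryotic signaling pathways, is the best known instance [2–4]. The simplest FCD circuits perform both tasks perfectly: two stimuli elicit the same transient response exactly when one is a constant multiple of the other.

Shoval, Alon, and Sontag [1] placed FCD within a general theory, in which scalings are replaced by arbitrary symmetries of the sensory field. Their list includes translations, anisotropic dilations, rotations, reflections, and projective maps. They proved that a given analytic and irreducible system is invariant precisely when a certain partial differential equation has a solution. This criterion concerns only the first task, since a system with constant output is invariant under everything. Here we ask for which symmetries *some* system performs both tasks. In other words, which symmetries have an analogue of FCD?

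For Lie groups with finitely many components, the answer is that the action must be proper and the group must have no nontrivial compact subgroup. Scalings of positive inputs, translations, and many noncommutative groups pass this test. Rotation and reflection groups fail it, however many variables and nonlinearities are allowed. We also measure the failure. If only step inputs with at most $N$ jumps are to be told apart, then, under mild assumptions on the action, the required number of state variables is constant, grows linearly in $N$, or is eventually infinite.

The closest earlier work describes the structure of invariant systems. Lang and Sontag [5] related invariances to zeros, and Lang [6] obtained a normal form for one-parameter groups, in which an integrator estimates the transformation and undoes it. Our constructions use that mechanism, which is also familiar from invariant observers [7]. Topological obstructions are known for global stabilization on compact groups [8], for phase resetting [9], and for continuous choices of a standard pose for static data [10]. The last of these rules out one way of computing invariants, but static data can always be separated modulo a compact linear group by invariant polynomials. Our obstruction comes from the passage of time and applies to every mechanism in the class considered. Its proof adapts the idea behind the Hobby–Rice and necklace splitting theorems [11,12]. The generic choice of filters in Section 5 follows ideas in [13,14], and the term "selectivity" is borrowed from [15].

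Section 2 gives the definitions and states the theorems, and Section 3 applies them to examples. The obstructions are proved in Section 4. Section 5 constructs feedback systems and establishes their stability and selectivity. Section 6 treats feedforward networks.

## 2 Notations, definitions, and statement of main theorems

We consider systems

$$\dot z=F(z,u),\qquad y=h(z,u). \tag{1}$$

Input values lie in a connected manifold $\mathbb U$ of dimension $m\ge1$, states in a manifold $\mathbb Z$ of dimension $n$, and outputs in any Euclidean space. Manifolds are smooth, second countable, and without boundary. The map $F$ is $C^1$ and $h$ is continuous.

Two assumptions from [1] are part of the word *system* throughout. Solutions exist for all forward times. For each constant input $a$, there is a globally asymptotically stable (GAS) steady state $\sigma(a)$. We assume neither analyticity nor irreducibility.

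### 2.1 Experiments

An *experiment* is a piecewise continuous, right-continuous function $u:\mathbb R\to\mathbb U$ that equals a constant $\bar u$ on some interval $(-\infty,t_0)$. The system is pre-adapted: its state $z_u(t)$ equals $\sigma(\bar u)$ on that interval and solves (1) afterwards. The *response* is $y_u(t)=h(z_u(t),u(t))$. An *$N$-step experiment* is a piecewise constant experiment with at most $N$ jumps.

### 2.2 Invariance and selectivity

Let $G$ be a group of diffeomorphisms of $\mathbb U$. It acts on experiments by $(gu)(t)=g(u(t))$.

**Definition 2.1** A system is *invariant* if $y_{gu}=y_u$ for all $g\in G$ and all experiments $u$. It is *selective* on a class of experiments if, for $u,v$ in that class,

$$y_u=y_v\quad\Longrightarrow\quad v=gu\ \text{ for some } g\in G .$$

A system with both properties is a *detector* for that class. When no class is named, we mean all experiments. □

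Invariance is the property studied in [1]. For a transitive action, it implies perfect adaptation.

An action is *free* if all stabilizers are trivial. It is *proper* if, whenever $a_j$ and $g_ja_j$ both converge in $\mathbb U$, the sequence $g_j$ has a convergent subsequence. Stabilizers of proper actions are compact. An action has *finitely many orbit types* if its stabilizers form finitely many conjugacy classes, as happens for transitive actions and for linear actions of compact groups.

We compare two architectures. An *integral feedback* system has its state $x$ in a Lie group and obeys $\dot x=x\,\alpha(y)$, where $\alpha(y)$ lies in the Lie algebra. A *feedforward* system evolves in an open subset of $\mathbb R^n$ according to

$$\dot z_i=b_i(z_1,\dots,z_{i-1},u)-z_i,\qquad i=1,\dots,n. \tag{2}$$

### 2.3 Statement of main theorems

**Theorem 1** *Let $G$ be a group of diffeomorphisms of $\mathbb U$.*

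*(a) Suppose that $G$ has a detector of dimension $n$. Then, in the compact-open topology, $G$ is a Lie group acting smoothly, freely, and properly. It has no nontrivial compact subgroup, and $\dim G\le n$.*

*(b) Conversely, suppose that $G$ is a Lie group with finitely many components and no nontrivial compact subgroup, acting smoothly and properly. Then $G$ has an integral feedback detector of dimension $\dim G$, and a feedforward detector of dimension at most $\frac43\dim G$.*

If $G$ is given as a Lie group acting smoothly, the open mapping theorem shows that the topology in (a) is the given one. So for groups with finitely many components, the condition is necessary and sufficient. We do not prove a converse for infinitely many components.

The next theorem explains why compact subgroups are excluded, and it tolerates errors in the invariance. For an experiment $v$, let $v^g$ denote the experiment that equals $v$ for $t<0$ and $gv$ for $t\ge0$.

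**Theorem 2** *Let $g:\mathbb U\to\mathbb U$ satisfy $g^p=\mathrm{id}$, with $p$ prime, and let $ga\ne a$. For every system of dimension $n$ there is an $n(p-1)$-step experiment $u$, with values in $\{a,ga,\dots,g^{p-1}a\}$ and all jumps at negative times, such that*

$$z_u(0)=z_{gu}(0).$$

*If $\|y_{gv}-y_v\|_\infty\le\varepsilon$ for all experiments $v$, then $\|y_{v^g}-y_v\|_\infty\le\varepsilon$ for every experiment $v$ that agrees with $u$ for $t<0$.*

We call time $0$ a *blind instant*. When $\varepsilon=0$, the stimulus may be abruptly transformed by $g$ at that instant, and no later input will reveal the change.

The remaining theorems describe what survives on smaller classes of experiments. For $N\ge1$, let $\nu(N)$ be the least dimension of a detector for $N$-step experiments, with $\nu(N)=\infty$ if there is none.

**Theorem 3** *Let $G$ be a $d$-dimensional Lie group with finitely many components, acting smoothly. Assume that only the identity fixes a nonempty open set pointwise (as holds for effective analytic actions).*

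*(i) If the action is proper and $G$ has no nontrivial compact subgroup, then $\nu(N)=d$.*

*(ii) If the action is proper and $G$ has a nontrivial compact subgroup, then $G$ has an element of some prime order $p$, and $\nu(N)\ge N/(p-1)$. If in addition there are finitely many orbit types, then $\nu(N)\le CN$ for a constant $C$.*

*(iii) If the action is not proper, then $\nu(N)=\infty$ for all $N\ge d$.*

*(iv) If $G$ is a closed subgroup of $O(\ell)$ containing $-I$, and $\mathbb U$ is $\mathbb R^\ell$ or (for $\ell\ge2$) its unit sphere, then $\nu(N)=\ell N$.*

**Theorem 4** *Let a Lie group with finitely many components act smoothly, effectively, and properly. It has a detector for $C^\infty$ experiments if and only if the action is free.*

**Remark 2.2** Read-outs $y=h(z)$, as in [1], are a special case of (1), so the obstructions apply to them. The systems we construct can be put in that form by appending $\dot y=h(z,u)-y$, which preserves stability, invariance, and selectivity. Our dimension counts refer to the form (1). □

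## 3 Examples of classifying symmetries using the main theorems

**Scalings.** On $\mathbb U=\mathbb R_{>0}$, the system $\dot x=u-x$, $y=u/x$ is a detector. Indeed, $\dot x=x(y-1)$, so $y$ determines $x$, and hence $u$, up to a constant factor. By Theorem 1, anisotropic dilations of $\mathbb R^\ell_{>0}$ and translations of $\mathbb R^\ell$ require exactly $\ell$ variables.

**Brightness and contrast.** Let $\mathbb U$ consist of the nonuniform images with $\ell\ge3$ real-valued pixels. The noncommutative group $u\mapsto pu+c\mathbf 1$, $p>0$, has the minimal detector

$$\dot x_1=\operatorname{mean}(u)-x_1,\qquad \dot x_2=\operatorname{sd}(u)-x_2,\qquad y=(u-x_1\mathbf 1)/x_2 ,$$

where $x_2>0$ and sd is the standard deviation over pixels. If the contrast reversal $u\mapsto-u$ is added to the group, no detector exists.

**Rotations.** On the unit circle in $\mathbb C$, the natural imitation of FCD is $\dot x=u-x$, $y=x/u$, with $x\in\mathbb C$. Pre-adapt to $1$, and then apply $-1$ for a time $\ln2$. Now $x=0$, and a rotation of the stimulus at this instant has no effect on the response. Theorem 2 says that no redesign eliminates blind instants. Extra variables can postpone them: $\nu(N)=2N$ for planar rotations, and $\nu(N)=3N$ for $O(3)$ acting on $\mathbb R^3$.

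By Theorem 4, the loss on the circle can be avoided if inputs are smooth. For rotations of $\mathbb R^\ell$, $\ell\ge2$, which fix the origin, it cannot.

**Linear and projective maps.** The groups $GL(\ell)$ on $\mathbb R^\ell$ and $PGL(\ell+1)$ on $\mathbb{RP}^\ell$ have noncompact stabilizers. They have no detector even for experiments with $\dim G$ steps.

**Remark 3.1** Finite dimension and global stability are both needed. On the circle, the delay system $y(t)=u(t)/u(t-1)$ is invariant and selective. So is the system $\dot x=\sin(u-x)$, $y=e^{i(u-x)}$, written in angles, whose stable steady state attracts all states but one. □

## 4 Details and proofs of the obstructions

### 4.1 Step experiments and joins

Let $\Phi(t,z,a)$ be the state reached from $z$ after time $t$ under the constant input $a$, and put $\Phi(\infty,z,a)=\sigma(a)$.

**Lemma 4.1** The map $\Phi$ is continuous on $[0,\infty]\times\mathbb Z\times\mathbb U$. In particular, $\sigma$ is continuous.

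*Proof.* Only points $(\infty,z,a)$ need attention. Let $W$ be an open neighborhood of $\sigma(a)$. Choose a compact neighborhood $B$ of $\sigma(a)$ whose forward orbit under $a$ lies in $W$. A GAS state attracts compact sets uniformly, so $\Phi(T,B\cup\{z\},a)\subset\operatorname{int}B$ for some $T>0$. For $(z',a')$ near $(z,a)$, compactness gives

$$\Phi(T,B\cup\{z'\},a')\subset B,\qquad \Phi([0,T],B,a')\subset W .$$

By iteration, $\Phi(t,z',a')\in\overline W$ for all $t\in[T,\infty]$. ∎

For a compact set $A\subset\mathbb U$, the join $A^{*(N+1)}$ consists of the formal sums $\theta=s_0a_0+\dots+s_Na_N$ with $a_i\in A$, $s_i\ge0$, and $\sum s_i=1$. The order of the terms matters, and $a_i$ is disregarded when $s_i=0$.

Put $S_i=s_0+\dots+s_i$ and $S_{-1}=0$. For $t<0$, define

$$u_\theta(t)=a_i\quad\text{when}\quad S_{i-1}\le e^t<S_i ,$$

and let $u_\theta$ keep its last value for $t\ge0$. This is an $N$-step experiment. If $gA=A$, then $u_{g\theta}=gu_\theta$.

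**Lemma 4.2** The map $\Psi_N(\theta)=z_{u_\theta}(0)$ is continuous on $A^{*(N+1)}$.

*Proof.* It suffices to prove continuity in the variables $(s_i,a_i)$, which we do by induction. We have $\Psi_0=\sigma$. For $s_N<1$,

$$\Psi_N(\theta)=\Phi\bigl(-\ln(1-s_N),\,\Psi_{N-1}(\theta'),\,a_N\bigr),\qquad \theta'=\sum_{i<N}\frac{s_i}{1-s_N}\,a_i .$$

For $s_N=1$, the value is $\sigma(a_N)$. Since $\Psi_{N-1}$ has compact range, Lemma 4.1 gives continuity at these points too. ∎

This is the role of global stability. A very long step is almost the same as pre-adaptation, so experiments with different backgrounds fit together into one highly connected space.

### 4.2 Proof of Theorem 2

We use Dold's extension of the Borsuk–Ulam theorem [16, Theorem 6.2.6]. For a nontrivial finite group, there is no continuous equivariant map from a $j$-connected space to a complex of dimension at most $j$ on which the group acts freely.

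**Lemma 4.3** Let a group of prime order $p$, generated by $g$, act on a compact $(n(p-1)-1)$-connected space $X$. For every continuous $f:X\to\mathbb Z$, there is a $\theta$ with $f(g\theta)=f(\theta)$.

*Proof.* If $n=0$, then $\mathbb Z$ is a point. Otherwise, flowing for a long time under a constant input carries $f(X)$ injectively into a chart around a steady state. So we may assume that $f$ takes values in $\mathbb R^n$.

Suppose that the conclusion fails. Subtract from each entry of $(f(\theta),f(g\theta),\dots,f(g^{p-1}\theta))$ the mean of the entries, and normalize. This gives an equivariant map to the unit sphere of

$$\{(v_1,\dots,v_p)\in(\mathbb R^n)^p:\ \textstyle\sum v_i=0\}.$$

The sphere has dimension $n(p-1)-1$, and cyclic shifts act freely on it because $p$ is prime. This contradicts Dold's theorem. ∎

*Proof of Theorem 2.* Take $A=\{a,ga,\dots,g^{p-1}a\}$ and $N=n(p-1)$. The join $A^{*(N+1)}$ is $(N-1)$-connected [16]. Lemmas 4.2 and 4.3 give $u=u_\theta$ with $z_u(0)=z_{gu}(0)$.

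Let $v=u$ for $t<0$. Before time $0$, we have $y_{v^g}=y_v$. From time $0$ on, $v^g$ and $gv$ apply the same input to the same state, so $y_{v^g}=y_{gv}$. The estimate follows. ∎

**Corollary 4.4** Suppose that there is an $n$-dimensional detector for $N$-step experiments. If $G$ has an element of prime order $p$, then $n\ge N/(p-1)$. In the setting of Theorem 3(iv), $n\ge\ell N$.

*Proof.* The experiments $u$ and $u^g$ of Theorem 2 have the same response and at most $n(p-1)+1$ jumps. Let $c$ be the value of $u$ near time $0$. An identity $u^g=\gamma u$ would give both $\gamma c=c$ and $\gamma c=gc\ne c$. Hence $N\le n(p-1)$.

For the second claim, take $g=-I$ and $A=S^{\ell-1}$, so that $A^{*N}=S^{\ell N-1}$. If $n<\ell N$, Lemma 4.3 applies to $\Psi_{N-1}$. The resulting $u$ and $u^g$ have at most $N$ jumps, and they violate selectivity in the same way. ∎

A nontrivial compact Lie group is finite or contains a circle, so it has an element of prime order. The lower bounds in Theorem 3(ii) and (iv) follow.

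### 4.3 Properness

**Lemma 4.5** Suppose that there is a detector for $N$-step experiments, with $N\ge1$.

(a) If $\mathbf a_j\to\mathbf a$ and $g_j\mathbf a_j\to\mathbf b$ in $\mathbb U^i$, where $i\le N+1$, then $\mathbf b\in G\mathbf a$. If there is a detector for all experiments, this also holds for countably infinite tuples converging coordinatewise.

(b) If $a_j\to a$ and $g_ja_j\to b$ in $\mathbb U$, then $g_jc_j\to b$ for every sequence $c_j\to a$.

(c) The map $\sigma$ is one-to-one on each orbit.

*Proof.* (a) Associate to a tuple the experiment that visits its entries in order, switching at times $1,2,\dots$. The response at each fixed time depends continuously on the tuple. By invariance, the experiments of $\mathbf a$ and $\mathbf b$ have the same response. Now apply selectivity.

(b) Otherwise, along a subsequence, $g_jc_j$ lies outside a closed coordinate ball $B$ centered at $b$, while $g_ja_j$ lies inside it. In a chart at $a$, the segment from $a_j$ to $c_j$ contains a point $c_j'$ with $g_jc_j'\in\partial B$. We have $c_j'\to a$, and we may assume that $g_jc_j'\to b'\in\partial B$. By (a), some element of $G$ sends $(a,a)$ to $(b,b')$. This is impossible, since $b'\neq b$.

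(c) If $\sigma(ga)=\sigma(a)$, the constant experiment $a$ and a step from $ga$ to $a$ have the same response. So some $\gamma$ satisfies both $\gamma a=ga$ and $\gamma a=a$. ∎

*Proof of Theorem 1(a).* Let $a_j\to a$ and $g_ja_j\to b$. Fix a countable dense set $D\subset\mathbb U$. Pass to a subsequence so that, for each $c\in D$, the sequence $g_jc$ converges in the one-point compactification of $\mathbb U$. Let $O$ be the set of all $c\in\mathbb U$ for which $\{g_jc\}$ is relatively compact. By Lemma 4.5(b), $a\in O$.

The set $O$ is open. Indeed, suppose that $c_i\to c\in O$ with $c_i\notin O$. Choose increasing indices $j_i$ so that $g_{j_i}c_i$ leaves every compact set. A subsequence of $g_{j_i}c$ converges, contradicting Lemma 4.5(b).

By Lemma 4.5(a), there is one $g\in G$ such that $g_jc\to gc$ for all $c\in D\cap O$. For any $c\in\overline O$, a diagonal choice of points of $D\cap O$ gives $c_j\to c$ with $g_jc_j\to gc$. By Lemma 4.5(b), the same limit holds for every sequence tending to $c$. So $O$ is closed, $O=\mathbb U$, and $g_j\to g$ uniformly on compact sets.

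Thus $G$, in the compact-open topology, acts properly, and in particular it is locally compact. By the Bochner–Montgomery theorem [17, Chapter V], a locally compact group acting effectively by diffeomorphisms on a connected manifold is a Lie group acting smoothly.

Corollary 4.4, applied for every $N$, excludes nontrivial compact subgroups. Stabilizers are compact, so they are trivial. Finally, $g\mapsto\sigma(ga)$ is a continuous injection of $G$ into $\mathbb Z$ by Lemma 4.5(c). Invariance of domain gives $\dim G\le n$. ∎

The last step also proves the lower bound in Theorem 3(i).

*Proof of Theorem 3(iii).* Finite groups act properly, so $d\ge1$. Suppose that there is a detector for $d$-step experiments, and let $a_j\to a$ and $g_ja_j\to b$. By Lemma 4.5(b), there is an open neighborhood $O$ of $a$ such that $g_jO$ lies in a fixed compact set for all large $j$.

We choose a tuple $\mathbf c\in O^{d+1}$ with trivial stabilizer. Every nontrivial one-parameter subgroup moves some point of $O$, so $d$ successive choices make the stabilizer discrete, and hence countable. Each of its nonidentity elements has a closed, nowhere dense fixed set. Baire's theorem supplies the last point.

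The orbit $G\mathbf c$ is closed by Lemma 4.5(a), and so it is locally compact. Therefore $g\mapsto g\mathbf c$ is a homeomorphism onto it [18, Chapter II, Theorem 3.2]. A subsequence of $g_j\mathbf c$ converges, and so does the corresponding subsequence of $g_j$. The action is proper, contrary to assumption. ∎

### 4.4 Necessity in Theorem 4

If a proper action is not free, some $g$ of prime order $p$ fixes a point. Use the exponential chart of a $g$-invariant metric at that point. In this chart, $g$ is an orthogonal map. It is not the identity, because an isometry of a connected manifold is determined by its value and derivative at one point. Let $L\ne0$ be the orthogonal complement of its fixed space.

Take nonzero smooth bumps $\beta_1,\dots,\beta_M$ with disjoint supports in $(-1,0)$. Consider the experiments $u=\sum c_i\beta_i$, where $(c_1,\dots,c_M)$ ranges over a small sphere in $L^M$. For $M>n(p-1)$, Lemma 4.3 gives one with $z_u(0)=z_{gu}(0)$.

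As in the proof of Theorem 2, an invariant system responds identically to the smooth experiments

$$u(t)+u(t-1)\qquad\text{and}\qquad u(t)+gu(t-1).$$

An element $\gamma$ relating them would satisfy both $\gamma u=u$ and $\gamma u=gu\ne u$. ∎

## 5 Stability and selectivity for nonlinear integral feedback systems

In this section, $G$ has finitely many components and acts smoothly and properly, with finitely many orbit types. We use three classical facts.

1. There are a compact subgroup $K$ and a submanifold $E\ni e$ such that multiplication $E\times K\to G$ is a diffeomorphism. The set $E$ is invariant under conjugation by $K$, and it is $K$-equivariantly diffeomorphic to an orthogonal representation, with $e$ as origin [19, Chapter XV, Theorem 3.1].
2. There is a smooth equivariant map $\kappa:\mathbb U\to G/K$ [20].
3. A connected smooth $K$-manifold with finitely many orbit types embeds smoothly and equivariantly in a finite-dimensional orthogonal representation. This is the Mostow–Palais theorem [21,22]; see also [23].

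Write $o=eK$ and $S=\kappa^{-1}(o)$. Then $\mathbb U\cong E\times S$ as $K$-manifolds. Stabilizers of points of $S$ lie in $K$. By uniqueness of the factorization in fact 1, subgroups of $K$ that are conjugate in $G$ are conjugate in $K$. So fact 3 applies to $S$, and we obtain a $K$-equivariant embedding $\phi:\mathbb U\to V$ into an orthogonal representation.

### 5.1 Construction and stability

On $G/K\cong E$, take the inward radial linear vector field. Rescale it by a positive $K$-invariant function so that it is bounded in a $G$-invariant metric. The resulting field $X$ is $K$-invariant and has $o$ as a GAS state. For $b=go$, put $X_b=g_*X$, which does not depend on the choice of $g$.

Identify $T_o(G/K)$ with an $\operatorname{Ad}K$-invariant subspace of the Lie algebra of $G$, and define

$$\alpha(w)=X_{\kappa(w)}(o),\qquad w\in\mathbb U .$$

The function $\alpha$ is smooth and bounded, and $\alpha(kw)=\operatorname{Ad}_k\alpha(w)$ for $k\in K$.

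Given rates $\lambda_1,\dots,\lambda_r>0$, consider the following equations on $G\times V^r$:

$$\begin{aligned}\dot x&=x\,\alpha(w), & w&=x^{-1}u,\\ \dot\xi_j&=\lambda_j(\phi(w)-\xi_j),\qquad & y&=H(\phi(w),\xi_1,\dots,\xi_r).\end{aligned}\tag{3}$$

Here $H$ lists finitely many generators of the $K$-invariant polynomials on $V^{r+1}$. Since $K$ is compact, $H$ separates $K$-orbits.

The free action $(x,\xi)\mapsto(xk^{-1},k\xi)$ of $K$ preserves the equations and the output. Hence (3) descends to

$$\mathbb Z=(G\times V^r)/K,\qquad \dim\mathbb Z=\dim G/K+r\dim V .$$

We calculate with lifts of its trajectories to $G\times V^r$.

**Lemma 5.1** Equations (3) define an invariant system on $\mathbb Z$. The steady state for the input $a$ is given by $xo=\kappa(a)$ and $\xi_j=\phi(x^{-1}a)$.

*Proof.* The variable $x$ has bounded speed in a complete left-invariant metric, and the equations for $\xi_j$ are linear. So solutions exist for all forward times.

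Replacing $(x,u)$ by $(gx,gu)$ leaves $w$, $\xi$, and $y$ unchanged. This gives invariance once stability is proved. It also allows us to assume that $\kappa(a)=o$.

The point $c=xo$ then obeys $\dot c=X(c)$. Write $x=\epsilon k$ with $\epsilon\in E$ and $k\in K$. Then $\epsilon$ and $\zeta_j=k\xi_j$ are global coordinates on $\mathbb Z$. The equation for $\epsilon$ is autonomous and has $e$ as a GAS state, and

$$\dot\zeta_j=\Omega(\epsilon)\zeta_j+\lambda_j\bigl(\phi(\epsilon^{-1}a)-\zeta_j\bigr).$$

Here $\Omega=\dot kk^{-1}$ acts skew-symmetrically on $V$. It is a smooth function of $\epsilon$ alone, and $\Omega(e)=0$ because $X(o)=0$. For $\delta_j=\zeta_j-\phi(a)$ we obtain

$$\tfrac12\tfrac{d}{dt}|\delta_j|^2=-\lambda_j|\delta_j|^2+\langle\delta_j,f_j(\epsilon)\rangle ,$$

where $f_j$ is continuous and $f_j(e)=0$. Lyapunov stability and global attraction follow. ∎

### 5.2 The integral feedback detector in Theorem 1(b)

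Here $K$ is trivial and the action is free. Take $r=0$ and $y=\phi(w)$. Since $y$ determines $w$, (3) is an integral feedback system of dimension $\dim G$.

Two experiments $u,v$ with equal responses have the same $w$. Their states $x,\tilde x$ solve the same left-invariant equation, so $\tilde x=gx$ for a constant $g$. Then $v=\tilde xw=gu$. This also completes the proof of Theorem 3(i). ∎

### 5.3 Upper bounds in Theorem 3

Say that the rates *remember $N$ values* if the following holds. Whenever a step experiment has at most $N-1$ jumps before time $T$, every $k\in K$ that fixes all the $\xi_j(T)$ also fixes $w(t)$ for all $t<T$. This property does not depend on the lift.

**Lemma 5.2** If the rates remember $N$ values, (3) is a detector for $N$-step experiments.

*Proof.* Let $u,v$ be $N$-step experiments with equal responses. Since $H$ separates orbits, their background values lie in one $G$-orbit. We argue by induction over the times at which $u$ or $v$ jumps.

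Let $T$ be such a time, and suppose that $v=gu$ before $T$. By invariance, we may assume that $g=e$ and use the same lift up to time $T$. The common past has at most $N-1$ jumps.

Equality of the outputs at $T$ gives $k\in K$ that fixes each $\xi_j(T)$ and sends $x(T)^{-1}u(T)$ to $x(T)^{-1}v(T)$. By hypothesis, $kw(t)=w(t)$ for $t<T$, and so $\operatorname{Ad}_k\alpha(w(t))=\alpha(w(t))$. It follows that $\gamma=x(t)kx(t)^{-1}$ is constant for $t\le T$.

This element fixes $u(t)$ for $t<T$ and sends $u(T)$ to $v(T)$. Hence $v=\gamma u$ at all times before the next jump. ∎

Observe that $w$ does not depend on the rates, and that

$$\xi_j(T)=\lambda_j\int_0^\infty e^{-\lambda_js}\,\phi(w(T-s))\,ds. \tag{4}$$

*Proof of the upper bound in (iv).* Here $K=G$. We may take $x\equiv e$, $V=\mathbb R^\ell$, and $\phi$ the inclusion. Let $r=N$ and $\lambda_j=j$, so that the dimension is $\ell N$. For a past with successive values $a_1,\dots,a_M$, where $M\le N$, formula (4) reads

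$$\xi_j(T)=\sum_{i=1}^M\bigl(S_i^{\,j}-S_{i-1}^{\,j}\bigr)a_i,\qquad 0=S_0<S_1<\dots<S_M=1 .$$

Column operations turn the first $M$ rows of the coefficient matrix into the nonsingular Vandermonde matrix $(S_i^{\,j})$. So each $a_i$ is a linear combination of the $\xi_j(T)$, and Lemma 5.2 applies. ∎

*Proof of the upper bound in (ii).* A past with at most $N-1$ jumps is specified by $N$ values, not necessarily distinct, and $N-1$ positive durations. Choose the lift with $x$ initially in $E$. Together with an element $k\in K$, these data form a point $\theta$ of a manifold $\Theta$ of dimension $D=\dim K+N(m+1)-1$. Define

$$L(\theta,\lambda)=\int_0^\infty e^{-\lambda s}\,(k-I)\,\phi(w(T-s))\,ds .$$

This function is smooth, and it is analytic in $\lambda>0$. By uniqueness of Laplace transforms, $L(\theta,\cdot)\equiv0$ exactly when $k$ fixes the whole past of $w$. Thus the rates fail to remember $N$ values only if, for some $\theta$ with $L(\theta,\cdot)\not\equiv0$, they are all zeros of $L(\theta,\cdot)$.

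At such a zero, some component $L_i$ and some $q\ge0$ satisfy

$$\partial_\lambda^qL_i=0,\qquad \partial_\lambda^{q+1}L_i\ne0 .$$

By the implicit function theorem, all such pairs $(\theta,\lambda)$ lie on countably many graphs of smooth functions, defined on open subsets of $\Theta$. The failing tuples $(\lambda_1,\dots,\lambda_r)$ therefore lie in countably many smooth images of $D$-dimensional manifolds. For $r=D+1$, they form a null set. Any other choice of rates gives

$$\nu(N)\le\dim G/K+\bigl(\dim K+N(m+1)\bigr)\dim V .$$

This completes the proof of Theorem 3. ∎

### 5.4 Sufficiency in Theorem 4

A free action has one orbit type, so (3) is available. Take $r=\dim V$ distinct rates.

We first claim that, in a smooth experiment, $\phi(w(t))$ lies in the span of the $\xi_j(t)$ for a dense set of times. By partial fractions, there is a function $\eta$ such that $\eta,\eta',\dots,\eta^{(r-1)}$ are constant linear combinations of the $\xi_j$, and

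$$\prod_{j=1}^r\Bigl(\frac d{dt}+\lambda_j\Bigr)\eta=\phi(w).$$

Given an open interval, let $q\le r$ be the least index for which $\eta,\dots,\eta^{(q)}$ are linearly dependent throughout the interval. On some subinterval, $\eta,\dots,\eta^{(q-1)}$ are independent, and $\eta^{(q)}$ is a combination of them with smooth coefficients. By differentiation, so are all higher derivatives. This proves the claim.

Now let $u,v$ be smooth experiments with equal responses, and use tildes for the variables belonging to $v$. For each $t$ there is $k(t)\in K$ with $\tilde w=kw$ and $\tilde\xi_j=k\xi_j$. Since $K$ acts freely, $k(t)$ is unique and depends smoothly on $t$.

Differentiating and using (3) gives $\dot k\xi_j=0$. By the claim and continuity, $\dot k\phi(w)=0$. So the one-parameter subgroup generated by $k(t)^{-1}\dot k(t)$ fixes $w(t)$, and freeness forces $\dot k=0$. After changing one lift, we have $\tilde w=w$. Then $v=gu$, as in Section 5.2. ∎

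## 6 Comparing feedforward and feedback structures

The relative merits of the two architectures were raised as a question in [1, Section 6.3]. We finish the proof of Theorem 1(b), which shows that, for groups with finitely many components, feedback gives no additional symmetries that can be discarded without loss.

Let $G$ be as in Theorem 1(b), with $d=\dim G$. By fact 1 of Section 5, $G$ is diffeomorphic to $\mathbb R^d$. By Levi's theorem, its quotient by the radical $R$ is a product of contractible simple groups. In the Cartan decomposition of such a factor, the compactly embedded subalgebra must be abelian, and this happens only for $\mathfrak{sl}(2,\mathbb R)$ [18]. So

$$G/R\cong\widetilde{SL}(2,\mathbb R)^\mu,\qquad \mu\le d/3,$$

where the tilde denotes the universal cover. The derived series of $R$ consists of closed normal subgroups of $G$, and its successive quotients are vector groups. Let $P$ be the cone of positive definite symmetric $2\times2$ matrices.

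**Lemma 6.1** There is a diffeomorphism

$$G\times\mathbb R_{>0}^\mu\ \cong\ \mathbb Z:=P^\mu\times\mathbb R^{d-2\mu}$$

under which left multiplication by $g$ has the block form

$$(\rho_gz)_0=A_0(g)z_0,\qquad (\rho_gz)_i=A_i(g)z_i+c_i(g,z_0,\dots,z_{i-1}). \tag{5}$$

Here $z_0\in P^\mu$, the $A_i(g)$ are linear maps, and the $c_i$ are smooth.

*Proof.* An element of $\widetilde{SL}(2,\mathbb R)$ can be written uniquely as $x=b\,\mathrm{rot}(\vartheta)$. Here $b$ lies in the lifted group of upper triangular matrices with positive diagonal, and $\mathrm{rot}(\vartheta)$, $\vartheta\in\mathbb R$, is the lifted rotation group. Denote images in $SL(2,\mathbb R)$ by bars.

By the Cholesky factorization, $(x,\tau)\mapsto(M,\vartheta)$ with $M=\tau\bar x\bar x^{T}$ is a diffeomorphism onto $P\times\mathbb R$. Left multiplication by $g$ sends $M$ to $\bar gM\bar g^{T}$. It adds to $\vartheta$ a function of $g$ and $b$, and $b$ is determined by $M$. Taking products proves the lemma for $G/R$.

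We then ascend the derived series. Suppose that $Q=Q'/A$ already has such coordinates, where $A$ is a normal vector subgroup of $Q'$. Choose a smooth section $s:Q\to Q'$, and write elements of $Q'$ as $a\,s(q)$. We have

$$g\,a\,s(q)=(gag^{-1})\,\bigl(g\,s(q)\,s(gq)^{-1}\bigr)\,s(gq).$$

The first factor is linear in $a$. The second lies in $A$ and depends only on $g$ and $q$. So $a$ can be appended as a new block. ∎

*Proof of the feedforward part of Theorem 1(b).* Let $z^*$ correspond to $(e,\mathbf 1)$. The field $Y(z)=z^*-z$ has $z^*$ as a GAS state in the convex open set $\mathbb Z$. Let $x(z)$ be the $G$-component of $z$. With $\kappa:\mathbb U\to G$ and $\phi$ as in Section 5, define

$$F(\cdot,a)=(\rho_{\kappa(a)})_*Y,\qquad h(z,a)=\phi\bigl(x(z)^{-1}a\bigr).$$

Each $F(\cdot,a)$ is conjugate to $Y$, so it has the GAS state $\sigma(a)=(\kappa(a),\mathbf 1)$.

Put $g=\kappa(a)$ and $z'=\rho_g^{-1}z$. Differentiating (5) gives

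$$F_i(z,a)=-z_i+A_i(g)z_i^*+c_i+\sum_{j<i}\frac{\partial c_i}{\partial z_j}\,(z_j^*-z_j'),$$

where $c_0=0$, and $c_i$ and its derivatives are evaluated at $(g,z_0',\dots,z_{i-1}')$. These arguments depend only on $a$ and $z_0,\dots,z_{i-1}$. So the system has the form (2), and its dimension is $d+\mu\le\frac43d$.

The equation $\dot z_0=A_0(\kappa(u))z_0^*-z_0$ keeps $z_0$ in the convex cone $P^\mu$. The other blocks solve forced linear equations, one after another. Thus solutions exist for all forward times.

The maps $\rho_g$ take pre-adapted solutions for $u$ to pre-adapted solutions for $gu$ and preserve the output. So the system is invariant. For the same reason, in the coordinates $(x,\tau)$ its equations have the form

$$\dot x=x\,\alpha_1(\tau,w),\qquad \dot\tau=\alpha_2(\tau,w),\qquad w=x^{-1}u .$$

The response determines $w$. Since $\tau$ starts at $\mathbf 1$, it also determines $\tau$. It then determines $x$, and hence $u=xw$, up to a constant left factor. This is selectivity. ∎
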